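# The approximation threshold of a bilevel matroid problem with nonnegative payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bilevel matroid problem a follower chooses an independent set of maximum weight. A leader, who values the elements differently, may raise the follower's weights at a linear cost. Local optimality is known to be decidable in polynomial time. We determine how well the global optimum can be approximated when the leader's weights are nonnegative. For a matroid with $n$ elements and rank $r$, the ratio $1+\ln r$ is attained in polynomial time. For every $\varepsilon>0$, attaining the ratio $(1-\varepsilon)\ln n$ is NP-hard, already for transversal matroids. For matroids given by an independence oracle, polynomially many calls improve on $\ln r$ by at most an additive constant. We also show that the positive results depend on the matroid property. Suppose that the follower chooses from the union of a transversal matroid and any fixed independence system that is not a matroid. Then his problem is still polynomially solvable, but recognizing local optimistic solutions is coNP-hard, and no approximation ratio can be attained in polynomial time unless P = NP.

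**Keywords** Bilevel programming · Matroids · Global optimization · Hardness of approximation · Stackelberg pricing

## 1 Introduction

In a bilevel problem a leader fixes some data of an optimization problem, a follower solves it, and the follower's solution determines the leader's payoff (Dempe 2002). If the leader's variables are continuous and the follower's are discrete, the payoff has jumps and may have many local maxima (Fanghänel and Dempe 2009).

Fanghänel (2011) proposed a basic model of this kind. The follower solves a weighted matroid problem, and the leader pays for increasing the follower's weights. She described the regions of stability and obtained a polynomial test for local optimality. Her work leads to two questions. How close can an efficient algorithm come to the best local solution? And can the theory be carried from matroids to other easy lower level problems?

Some special cases of the first question have been studied. If the leader only wants to force a given set into the follower's solution, we obtain a partial inverse problem, which Zhang et al. (2016) solve in polynomial time. Its analogues for shortest paths and assignments are NP-hard (Ley and Merkert 2024).

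Another special case is Stackelberg pricing with a matroid follower. Cardinal et al. (2011) proved that it is APX-hard for graphic matroids. They also showed that a uniform price gives a logarithmic approximation ratio, and observed that this holds for all matroids. Uniform prices are analyzed further by Balcan et al. (2008), Briest et al. (2012) and Berbeglia and Joret (2020), and special classes of matroids by Böhnlein and Schaudt (2020). For a buyer with a general submodular valuation, Babaioff et al. (2014) derive a nonconstant lower bound from the unique coverage problem. For a single matroid follower, APX-hardness is the strongest published lower bound that we know of.

In this paper we show that, for nonnegative weights of the leader, the best possible ratio is asymptotically $\ln n$, with leading constant one. Section 2 states the problem, and Sect. 3 adapts uniform pricing to it. Section 4 contains the main result: the ratio $(1-\varepsilon)\ln n$ is NP-hard to attain for transversal matroids (Theorem 4). The same proof determines the threshold for Stackelberg matroid pricing. In the oracle model we obtain an unconditional bound that is sharp up to an additive constant (Theorem 5).

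In Sect. 5 we show that a single negative weight of the leader rules out every ratio unless P = NP. Then we answer the second question for classes of independence systems that are closed under union and contain the matroids of rank one. If such a class contains even one system that is not a matroid, both the local test and approximation become intractable (Theorem 7 and Corollary 2).

## 2 Mathematical formulation of the problem

Let $E$ be a set with $n$ elements. An *independence system* $(E,\mathcal I)$ is given by a nonempty family $\mathcal I\subseteq 2^E$ that is closed under taking subsets. It is a *matroid* if, whenever $I_1,I_2\in\mathcal I$ and $|I_1|<|I_2|$, the set $I_1$ can be augmented within $\mathcal I$ by an element of $I_2\setminus I_1$. For standard matroid theory we refer to Schrijver (2003).

We write $\mathcal B$ for the set of bases, $r\ge1$ for the rank, and $I+q-e$ for $(I\cup\{q\})\setminus\{e\}$. Further, $H_k=1+\frac12+\dots+\frac1k$. A general matroid is given by an independence oracle with running time $\gamma$.

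A *transversal matroid* is given explicitly by a bipartite graph. We call its elements *jobs*. Each job $e$ has a set $\Gamma(e)$ of *machines*, and a set of jobs is independent if its members can be assigned to distinct machines from their sets.

The Greedy Algorithm scans a matroid in a given order and keeps each element that preserves independence. It never keeps the last element of a circuit. If it returns the base $J$ and $q\notin J$, then $q$ is the last element of the unique circuit in $J+q$.

An instance of the bilevel problem consists of an independence system and rational vectors $w^L,w^F,c\in\mathbb R^E$, where $w^F$ and $c$ are strictly positive. For a decision $x\ge\mathbf 0$ of the leader, the solution set of the follower is

$$\Psi(x)=\operatorname{Argmax}\{(w^F+x)(I): I\in\mathcal I\}.$$

The optimistic and pessimistic solution functions are

$$\phi_o(x)=\max_{I\in\Psi(x)}w^L(I)-c^\top x,\qquad \phi_p(x)=\min_{I\in\Psi(x)}w^L(I)-c^\top x .$$

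Their local and global maximizers over $x\ge\mathbf 0$ are the local and global optimistic and pessimistic solutions. We put

$$\mathrm{opt}=\max\{\phi_o(x):x\ge\mathbf 0\}.$$

An algorithm has *ratio* $\alpha$ if it returns a point $x\ge \mathbf 0$ with $\phi_o(x)\ge \mathrm{opt}/\alpha$.

If $I\in\Psi(x)$, an arbitrarily small increase of $x$ on all elements of $I$ makes $I$ the only optimal response. Hence $\sup\phi_p=\mathrm{opt}$. Our lower bounds on ratios therefore also hold in the pessimistic case, and our upper bounds hold there with an arbitrarily small loss.

For a base $I$ of a matroid, let $A(I)$ be the set of pairs $(e,q)$ with $e\in I$, $q\notin I$ and $I+q-e\in\mathcal I$. Equivalently, $e$ lies on the circuit in $I+q$. Define $\bar x^I_e=0$ for $e\notin I$, and

$$\bar x^I_e=\max\big(\{0\}\cup\{w^F_q-w^F_e:(e,q)\in A(I)\}\big)\quad\text{for } e\in I .$$

**Theorem 1** (Fanghänel 2011) *Let $(E,\mathcal I)$ be a matroid.*

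1. *A set $I$ belongs to $\Psi(x)$ if and only if it is a base and $w^F_q+x_q\le w^F_e+x_e$ for all $(e,q)\in A(I)$.*
2. *For each base $I$, the point $\bar x^I$ is the componentwise least point of the region of stability $\{x\ge\mathbf 0: I\in\Psi(x)\}$.*
3. *One run of the Greedy Algorithm, with $n$ oracle calls, computes $\phi_o(x)$. Local optimistic and pessimistic solutions can be recognized in time $\mathcal O(\gamma n^2)$.*
4. *No point $x\neq\mathbf 0$ is a local pessimistic solution.*

We call $m^I_e=w^L_e-c_e\bar x^I_e$ the *margin* of $e\in I$. By the second statement,

$$\mathrm{opt}=\max_{I\in\mathcal B}v(I),\qquad\text{where } v(I)=\sum_{e\in I}m^I_e\le\phi_o(\bar x^I). \tag{1}$$

## 3 An approximation algorithm

In this section $(E,\mathcal I)$ is a matroid and $w^L\ge\mathbf 0$. We follow the uniform pricing idea of Cardinal et al. (2011). Since the costs $c_e$ differ, we make the margins uniform instead of the weights. We combine this with an enumeration of small sets, for each of which we solve the partial inverse problem of Zhang et al. (2016).

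**Algorithm 1** (with an integer parameter $1\le k\le r$)

1. *For each independent set $S$ with $|S|\le k$, run the Greedy Algorithm first on $S$ and then on the other elements in order of nonincreasing $w^F$. Call the resulting base $J_S$.*
2. *For each positive number of the form $p=w^L_e-c_e\max\{0,w^F_q-w^F_e\}$ with $e,q\in E$, define*
$$E_p=\{e\in E:w^L_e\ge p\},\qquad x^p_e=\max\{0,w^L_e-p\}/c_e\quad(e\in E).$$
*Run the Greedy Algorithm in order of nonincreasing $w^F+x^p$, breaking ties in favour of $E_p$. Call the resulting base $J_p$.*
3. *Among all these bases choose one, $J$, with largest $v(J)$. Return $\bar x^J$.*

The analysis uses one observation on circuits.

**Lemma 1** *Let $I$ be a base, $C$ a circuit and $e\in C\cap I$. Then some $q\in C\setminus I$ satisfies $w^F_q\le w^F_e+\bar x^I_e$.*

*Proof* The element $e$ is spanned by $C-e$ but not by $I-e$. Hence some $q\in C-e$ is not spanned by $I-e$. Then $q\notin I$ and $(e,q)\in A(I)$. □

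**Lemma 2** *Let $I$ be a base with margins $m_1\ge\dots\ge m_r$.*

1. *If $S\subseteq I$ and $|S|\le k$, then $v(J_S)\ge\sum_{e\in S}m^I_e$.*
2. *If $p=m_j>0$, then $p$ is considered in Step 2, and $v(J_p)\ge jp$.*

*Proof* 1. Put $J=J_S$. Let $(e,q)\in A(J)$, and let $C$ be the circuit in $J+q$. Since $q$ is the last element of $C$, we have $w^F_q\le w^F_{q'}$ for all $q'\in C\setminus S$. If $e\notin S$, this gives $w^F_q\le w^F_e$. If $e\in S$, Lemma 1 yields some $q'\in C\setminus I$ with

$$w^F_q\le w^F_{q'}\le w^F_e+\bar x^I_e.$$

Thus $\bar x^J$ vanishes outside $S$ and is at most $\bar x^I$ on $S$. The claim follows from $w^L\ge\mathbf 0$.

2. Every margin has the form required in Step 2. Put $J=J_p$. Since $J\in\Psi(x^p)$, we have $\bar x^J\le x^p$. Hence the margins of $J$ are at least $p$ on $J\cap E_p$ and nonnegative elsewhere. It remains to prove $|J\cap E_p|\ge j$.

Let $S$ consist of $j$ elements of $I$ with margin at least $p$. Then $S\subseteq E_p$, and $\bar x^I_e\le x^p_e$ for $e\in S$. Suppose that $S\cup(J\setminus E_p)$ contains a circuit $C$, and let $e$ be its last element in the order of Step 2. Then $e\notin J$, so $e\in S$. The element $q$ from Lemma 1 lies in $J\setminus E_p$, and

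$$w^F_q+x^p_q=w^F_q\le w^F_e+\bar x^I_e\le w^F_e+x^p_e .$$

By the rule for ties, $e$ precedes $q$, a contradiction. So $S\cup(J\setminus E_p)$ is independent, which gives $j+r-|J\cap E_p|\le r$. □

**Theorem 2** *For matroids and $w^L\ge\mathbf 0$, Algorithm 1 has ratio $1+H_r-H_k$. It makes $\mathcal O(rn(n^k+n^2))$ oracle calls and runs in polynomial time for fixed $k$. In particular, $k=1$ gives the ratio $H_r\le 1+\ln r$.*

*Proof* Apply Lemma 2 to a base $I$ with $v(I)=\mathrm{opt}$. Let $V$ be the value $v(J)$ chosen in Step 3. The first statement gives $V\ge0$ and $V\ge m_1+\dots+m_k$. The second then gives $m_j\le V/j$ for all $j$. Hence

$$\mathrm{opt}\le V+\sum_{j=k+1}^r\frac Vj\le(1+H_r-H_k)\,\phi_o(\bar x^J).$$

There are $\mathcal O(n^k+n^2)$ candidate bases, and each is computed and evaluated with $\mathcal O(rn)$ oracle calls. □

*Remark* The same ratio can be attained by a local optimistic solution. If the test of Fanghänel (2011) rejects $x$, it exhibits a base $J\in\Psi(x)$ that attains $\phi_o(x)$ and has $\bar x^J\ne x$. Replacing $x$ by $\bar x^J\le x$ improves $\phi_o$. Each coordinate of the points $\bar x^J$ takes at most $n$ values, so there are at most $n^2$ replacements.

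## 4 Lower bounds

### 4.1 Basic concepts

All instances in this section have $c=\mathbf 1$ and two kinds of elements:

- *blue* elements $e$, with $w^L_e=1$ and $w^F_e=1$;
- *red* elements $q$, with $w^L_q=0$ and $w^F_q=2-p_q$ for a given *price* $p_q\in[0,1]$.

For blue elements we put $p_e=1$. Red elements have nonpositive margins, and a blue element $e$ of a base $I$ has the margin

$$m^I_e=\min\big(\{1\}\cup\{p_q:(e,q)\in A(I)\}\big). \tag{2}$$

Our reduction starts from *label cover*. An instance is a bipartite graph, possibly with parallel edges, together with an alphabet $\Sigma$ and a set of admissible pairs of labels for each edge. Its value is the largest fraction of edges that receive an admissible pair under a labelling of the vertices. We use the following result, which builds on Moshkovitz and Raz (2010).

**Theorem 3** (Dinur and Steurer 2014, Corollary 1.4) *Let $\kappa>0$ be fixed. For label cover instances of size $\nu$ with $|\Sigma|\le\nu$, it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-\kappa}$.*

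A standard list decoding argument brings this into the form that we need.

**Definition 1** A *covering instance* consists of a finite set $T$ of *tokens* and of *tests* $s=1,\dots,b$. Each test $s$ has a family $\mathcal F_s$ of subsets of $T$, its *options*. A set $X\subseteq T$ *passes* $s$ if it contains an option of $s$. The *size* of the instance is $|T|+b+\sum_s|\mathcal F_s|$. By $\theta$ we denote the largest number of tests that are passed by a set of fewer than $b$ tokens.

**Lemma 3** *Fix an integer $\ell\ge2$. Given an integer $N$ in unary and a covering instance of size at most $N$, it is NP-hard to distinguish the following cases:*

- (Y) *Some set of at most $b/\ell$ tokens passes all tests.*
- (N) *We have $\theta\le b/(\ln N)^2$.*

*Proof* Take an instance from Theorem 3 with $\kappa=9$, and let $\tau\le\nu$ be its number of edges. We may assume that $\nu$ is large.

For each vertex $u$ and label $\sigma$ create a set $T_{u,\sigma}$ of $\deg(u)$ new tokens. For each edge $uu'$ create $2\ell$ identical tests. Their options are the sets $T_{u,\sigma}\cup T_{u',\sigma'}$, where $(\sigma,\sigma')$ is admissible for the edge. Then $b=2\ell\tau$, and the size is at most $N=\nu^4$. A labelling of value $1$ gives $2\tau=b/\ell$ tokens that pass all tests.

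Now let the value be at most $h^{-3}$, where $h=(\ln\nu)^3$, and let $|X|<b$. Put $\Sigma_u=\{\sigma:T_{u,\sigma}\subseteq X\}$. Since $\sum_u\deg(u)|\Sigma_u|\le2\ell\tau$, at most $2\ell\tau/h$ edges have an end $u$ with $|\Sigma_u|>h$.

Label each vertex $u$ independently and uniformly from $\Sigma_u$, or arbitrarily if $\Sigma_u$ is empty. Each remaining edge whose tests are passed by $X$ receives an admissible pair with probability at least $h^{-2}$. So there are at most $\tau/h$ such edges. In total, $X$ passes at most a fraction $(2\ell+1)/h$ of the tests. For large $\nu$ this is at most $(\ln N)^{-2}$. □

### 4.2 A transversal matroid

Let a covering instance and an integer $D\ge1$ be given. We construct a transversal matroid whose machines are arranged in *levels* $j=1,\dots,D$. Level $j$ has a machine $y_{j,s}$ for each test $s$ and a machine $z_{j,t}$ for each token $t$. Put

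$$Y_j=\{y_{j,1},\dots,y_{j,b}\},\qquad Z_t=\{z_{1,t},\dots,z_{D,t}\}.$$

For all levels $j$, tests $s$, tokens $t$ and options $O\in\mathcal F_s$ we create the following jobs.

| Job | Machines | Colour | Price |
|---|---|---|---|
| $f_{j,s}$ | $\{y_{j,s}\}$ | red | $1/j$ |
| $g_{j,t}$ | $\{z_{j,t}\}\cup Y_j$ | red | $0$ |
| $a_{j,s,O}$ | $\{y_{j,s}\}\cup\bigcup_{t\in O}Z_t$ | blue | $1$ |
| $d_{j,t}$ | $Z_t$ | blue | $1$ |

The red jobs can occupy all machines. Hence they form a base, and every base occupies all machines. If the covering instance has size at most $N$, then $n\le2DN$.

The leader would like to earn $b/j$ from the machines $Y_j$, on all levels at once. The blue jobs link the levels through the sets $Z_t$, and this transmits the small margins of the late levels to the early ones. The leader can cut the link at a token $t$ by filling $Z_t$ with the jobs $d_{j,t}$. But this pushes $g_{j,t}$ into $Y_j$ and costs him one machine on every level. So he succeeds only if few tokens pass many tests. The next two lemmas make this precise.

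**Lemma 4** *If $X$ passes all tests and $|X|\le b$, then $\mathrm{opt}\ge(b-|X|)H_D$.*

*Proof* For each test $s$ choose an option $O_s\subseteq X$. Choose an injection $\iota:X\to\{1,\dots,b\}$. On each level $j$ assign

- $g_{j,t}$ to $z_{j,t}$ for $t\notin X$;
- $d_{j,t}$ to $z_{j,t}$, and $g_{j,t}$ to $y_{j,\iota(t)}$, for $t\in X$;
- $a_{j,s,O_s}$ to $y_{j,s}$ for $s\notin\iota(X)$.

These jobs form a base $I$. Let $x$ be $1$ on the jobs $d_{j,t}\in I$, let it be $1-1/j$ on the jobs $a_{j,s,O_s}\in I$, and let it vanish elsewhere.

We check the first condition of Theorem 1 for the weights $w^F+x$. A blue job outside $I$ has the smallest possible weight $1$. All other jobs outside $I$ are of the form $f_{j,s}$. Consider the machines

$$W_j=Y_j\cup\bigcup_{t\in X}Z_t.$$

Every job $e$ assigned to $W_j$ has $\Gamma(e)\subseteq W_j$. Together with $f_{j,s}$ these jobs are dependent, so they contain the circuit in $I+f_{j,s}$. Each of them has weight at least $2-1/j$, the weight of $f_{j,s}$. Thus $I\in\Psi(x)$, and

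$$\phi_o(x)\ge w^L(I)-c^\top x=(b-|X|)H_D. \qquad\square$$

**Lemma 5** *In every base, the margins of the blue jobs sum to at most $b+\theta H_D$. In particular, $\mathrm{opt}\le b+\theta H_D$.*

*Proof* Let $I$ be a base, and let $\mu$ assign its jobs bijectively to the machines. We call a machine *blue* if its job is blue.

Form a digraph with an arc from each job $e$ to each machine in $\Gamma(e)$, and an arc from $\mu(e)$ to $e$ for each $e\in I$. Define the *price* of a machine $u$ by

$$\pi(u)=\min\big(\{1\}\cup\{p_q: q\notin I,\ u\text{ is reachable from }q\}\big).$$

The definition gives

$$\pi(u)\le p_q\qquad\text{for } q\notin I,\ u\in\Gamma(q), \tag{3}$$

$$\pi(u)\le\pi(\mu(e))\qquad\text{for } e\in I,\ u\in\Gamma(e). \tag{4}$$

If $\mu(e)$ is reachable from $q\notin I$, shifting the jobs along a simple path shows that $(e,q)\in A(I)$. By (2), each blue job $e\in I$ therefore has $m^I_e\le\pi(\mu(e))$. It suffices to bound the total price of the blue machines. We do this in four steps.

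*Step 1. A blue machine of level $j$ has price at most $1/j$.*

If $y_{j,s}$ is occupied by a job other than $f_{j,s}$, then $f_{j,s}\notin I$, and (3) gives $\pi(y_{j,s})\le1/j$. Now let $z_{j,t}$ be blue. If $g_{j,t}\notin I$, then $\pi(z_{j,t})=0$ by (3). Otherwise $g_{j,t}$ occupies some $y_{j,s}$, and (4) gives

$$\pi(z_{j,t})\le\pi(y_{j,s})\le 1/j. \tag{5}$$

*Step 2. For each token $t$, the blue machines in $Z_t$ have total price at most $1$.*

If there are any, let $z_{j,t}$ be the one of largest level. Its job can use every machine of $Z_t$. By (4) and Step 1, all these machines have price at most $1/j$. At most $j$ of them are blue.

We may now assume that some blue machine has positive price. Let $\pi^*>0$ be the largest price of a blue machine. Call any machine *cheap* if its price is less than $\pi^*$, and *expensive* otherwise. Put

$$X=\{t\in T:\text{ all machines in }Z_t\text{ are cheap}\}.$$

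*Step 3. We have $|X|<b$, and the expensive blue machines have total price at most $b-|X|$.*

Let level $j$ contain an expensive blue machine. Then $Y_j$ contains an expensive machine $y$, either directly or by (5). Every job $g_{j,t}$ with $t\in T$ can use $y$. By (3) all these jobs belong to $I$, and by (4) they occupy expensive machines of level $j$.

Level $j$ has $b+|T|$ machines. At least $|X|$ of them are cheap, and $|T|$ expensive ones are occupied by red jobs. So the level has at most $b-|X|$ expensive blue machines. Since such a level exists, $|X|<b$. By Step 1, every such level satisfies $j\le1/\pi^*$. Each expensive blue machine has price exactly $\pi^*$, and the claim follows.

*Step 4. The cheap blue machines have total price at most $|X|+\theta H_D$.*

Let $u$ be a cheap blue machine with job $e$. By (4), all machines in $\Gamma(e)$ are cheap. If $u\in Z_t$, then $Z_t\subseteq\Gamma(e)$ and hence $t\in X$. By Step 2, such machines contribute at most $|X|$.

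If $u=y_{j,s}$, then $e=a_{j,s,O}$ for an option $O\subseteq X$, so $X$ passes $s$. As $|X|<b$, there are at most $\theta$ such tests. By Step 1, each contributes at most $H_D$.

Adding the bounds of Steps 3 and 4 gives $b+\theta H_D$. The bound on opt follows from (1), because red margins are nonpositive. □

*Example 1* Let $b=2$ and $T=\{1,2\}$. If both tests have the single option $\{1\}$, Lemma 4 gives $\mathrm{opt}\ge H_D$. If both have the single option $\{1,2\}$, then $\theta=0$, and Lemma 5 gives $\mathrm{opt}\le2$ for every $D$.

### 4.3 The approximation threshold

**Theorem 4** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm for the bilevel matroid problem has ratio $(1-\varepsilon)\ln n$ on all sufficiently large instances. This holds even for transversal matroids given by a bipartite graph, with $c=\mathbf 1$ and $w^L\in\{0,1\}^E$.*

*Proof* Choose $\ell\ge2$ with

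$$\frac{(\ell-1)\ell}{(\ell+1)(\ell+2)}>1-\varepsilon .$$

Apply the construction of Sect. 4.2 with $D=N^\ell$ to an instance from Lemma 3. This takes polynomial time. Instances with bounded $N$ can be solved by enumeration, so we may assume that $N$ is large. Then

$$\ell\ln N\le H_D\le\frac{(\ln N)^2}{\ell},\qquad \ln n\le\ln(2DN)\le(\ell+2)\ln N .$$

In case (Y), Lemma 4 gives $\mathrm{opt}\ge(1-1/\ell)\,bH_D$. In case (N), Lemma 5 gives $\mathrm{opt}\le(1+1/\ell)\,b$. The quotient of these bounds is

$$\frac{\ell-1}{\ell+1}\,H_D\ \ge\ \frac{\ell-1}{\ell+1}\cdot\frac{\ell}{\ell+2}\,\ln n\ >\ (1-\varepsilon)\ln n .$$

An algorithm with the stated ratio thus returns a point with $\phi_o(x)>(1+1/\ell)b$ exactly in case (Y). By Theorem 1, this inequality can be checked in polynomial time. □

In *Stackelberg matroid pricing* the red elements have fixed prices and contain a base. The leader sets nonnegative prices for the blue elements. The follower buys a cheapest base, breaking ties in the leader's favour, and the leader earns the prices of its blue elements. A uniform price attains the ratio $1+\ln n$ (Cardinal et al. 2011). This ratio is asymptotically best possible.

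**Corollary 1** *For every $0<\varepsilon<1$, it is NP-hard to approximate Stackelberg matroid pricing with one follower within $(1-\varepsilon)\ln n$, even for transversal matroids.*

*Proof* Use the same matroid and the same red prices. With $x$ from Lemma 4, the blue prices $1-x_e$ earn at least $(b-|X|)H_D$.

Conversely, suppose that the follower buys $I$, and let $e\in I$ be blue. The price charged for $e$ is at most $p_q$ for every red $q$ with $(e,q)\in A(I)$. Such a $q$ exists because the red elements contain a base. By (2), the price charged is at most $m^I_e$. So Lemma 5 bounds the revenue, and the proof of Theorem 4 applies. □

### 4.4 Matroids given by an oracle

In the oracle model we need no complexity assumption. We use the classical method of hiding a structure in a uniform matroid (cf. Jensen and Korte 1982).

**Theorem 5** *Let $1\le k<r$ and $n\ge2r$. Consider the matroid instances with $n$ elements, rank $r$, $c=\mathbf 1$ and $w^L\in\{0,1\}^E$. Suppose that a randomized algorithm makes at most $Q$ oracle calls on each of them and attains the ratio $H_r-H_k$ with probability at least $1/2$. Then*

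$$Q\ \ge\ \frac12\Big(\frac{n-r}{r^2}\Big)^{k+1}-n .$$

*Proof* Take red elements $f_1,\dots,f_r$, where $f_j$ has price $1/j$, and $n-r$ blue elements.

First consider the uniform matroid $\mathcal U$ of rank $r$. A base with $i\ge1$ blue elements omits $i$ red elements, among them some $f_j$ with $j\ge i$. This element can replace any member of the base. By (2), every blue margin is at most $1/i$. Hence $\mathrm{opt}\le1$.

Next let $h=(h_1,\dots,h_r)$ be a sequence of distinct blue elements, which we call *hidden*. We define a matroid $\mathcal M_h$ by vectors of length $r$ over a field of rational functions. Let $u_1,\dots,u_r$ be the unit vectors. Let $U$ be an $r\times k$ matrix and $\xi_1,\dots,\xi_r$ vectors of length $k$, all with distinct indeterminates as entries. Put

$$f_j\mapsto u_j,\qquad h_j\mapsto U\xi_j\ \ (j\le k),\qquad h_j\mapsto u_j+U\xi_j\ \ (j>k).$$

Every other blue element receives a vector of new indeterminates.

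A set of at most $r$ elements, of which at most $k$ are hidden, is independent in $\mathcal M_h$. To see this, substitute distinct unit vectors for the $\xi_j$ of its hidden members. The remaining indeterminates can then be chosen so that all its members become distinct unit vectors. Thus the oracles of $\mathcal U$ and $\mathcal M_h$ can differ only on sets of size at most $r$ with at least $k+1$ hidden elements.

The elements $h_1,\dots,h_k$ span the columns of $U$. Hence $f_j$ is spanned by $h_1,\dots,h_k,h_j$ for $j>k$. So $I=\{h_1,\dots,h_r\}$ spans the base $\{h_1,\dots,h_k,f_{k+1},\dots,f_r\}$ and is itself a base.

Raise the follower's weight of $h_j$ to $2-1/r$ for $j\le k$, and to $2-1/j$ for $j>k$. Then each $f_j$ with $j>k$ is spanned by members of $I$ that are at least as heavy. All other elements outside $I$ are lighter than every member of $I$. Therefore $I$ is an optimal response, and for $\mathcal M_h$ we obtain

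$$\mathrm{opt}\ge\frac kr+H_r-H_k>H_r-H_k .$$

Let the algorithm finish by computing $\phi_o(x)$ for its output, with $n$ further calls. On $\mathcal M_h$ this value exceeds $1$ with probability at least $1/2$. On $\mathcal U$ it never does.

Fix the random choices of the algorithm, consider its run on $\mathcal U$, and choose $h$ uniformly at random. A given set of size at most $r$ contains at least $k+1$ hidden elements with probability at most

$$\binom r{k+1}\Big(\frac r{n-r}\Big)^{k+1}\le\Big(\frac{r^2}{n-r}\Big)^{k+1}.$$

Unless this happens for one of the at most $Q+n$ calls, the runs on $\mathcal U$ and $\mathcal M_h$ coincide. Averaging over the random choices gives $\frac12\le(Q+n)\big(r^2/(n-r)\big)^{k+1}$. □

*Remarks*

1. Take $n=r^3+r$ and $k=3d$ for a fixed integer $d\ge1$. For large $r$, no algorithm with $\mathcal O(n^d)$ calls attains the ratio $H_r-H_{3d}$. Thus polynomially many calls improve on $\ln r$ by at most an additive constant, which depends on the degree.
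2. For fixed $r>k\ge2$, Theorems 2 and 5 also agree in the exponent. The ratio $1+H_r-H_k$ is attained with $\mathcal O(n^{k+1})$ calls, while the ratio $H_r-H_k$ requires $\Omega(n^{k+1})$ calls.

## 5 The role of the assumptions

### 5.1 Short circuits

Theorem 2 assumes nonnegative weights of the leader and a matroid in the lower level. To show that neither assumption can be dropped, we use a known fact. Its proof is Stockmeyer's reduction (see McCormick 1983), which we include in the form that we need.

For an element $e_0$ that is not a loop and lies on a circuit, put

$$\rho=\min\{|C|-1: C\text{ is a circuit with }e_0\in C\}.$$

**Lemma 6** *Given a transversal matroid, such an element $e_0$, and an integer $\lambda\ge1$, it is NP-hard to decide whether $\rho<\lambda$.*

*Proof* Given a simple graph, an edge $e_0$ and an integer $\kappa\ge4$, it is NP-hard to decide whether $e_0$ lies in a clique on $\kappa$ vertices. Put $\lambda=\binom\kappa2$. The jobs are the edges. Each can use its two ends and $\lambda-\kappa-1$ additional machines that are common to all jobs.

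By Hall's theorem, a circuit $C$ that meets $i$ vertices satisfies $|C|-i\ge\lambda-\kappa$. If $|C|\le\lambda$, then $i\le\kappa$ and $\binom i2-i\ge\binom\kappa2-\kappa$. This forces $i=\kappa$ and $|C|=\lambda$, so $C$ is a clique. Conversely, the edge set of a clique on $\kappa$ vertices is dependent, and by what we have just shown it is a circuit.

There are no loops. If $e_0$ lies on no circuit, which is easily tested, the answer to the clique question is no. □

### 5.2 Negative weights of the leader

**Theorem 6** *Consider instances with a transversal matroid, $c=\mathbf 1$, exactly one negative entry in $w^L$, and $\phi_o(\mathbf 0)=0$. It is NP-hard to decide whether $\mathrm{opt}>0$. Hence no polynomial algorithm has a finite ratio unless P = NP. It is also coNP-hard to decide whether a global pessimistic solution exists.*

*Proof* Add to the matroid of Lemma 6 a job $e_1$ with a machine of its own. Let $w^F$ be $2$ on $e_0$ and $1$ elsewhere. Let $w^L$ be $-\lambda$ on $e_0$, $\lambda$ on $e_1$, and $0$ elsewhere.

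A base $I$ that contains $e_0$ has $v(I)=0$. Any other base has $v(I)=\lambda-(|C|-1)$, where $C$ is the circuit in $I+e_0$. Every circuit through $e_0$ arises in this way. By (1),

$$\mathrm{opt}=\max\{0,\lambda-\rho\}.$$

All bases in $\Psi(\mathbf 0)$ contain $e_0$, so $\phi_o(\mathbf 0)=\phi_p(\mathbf 0)=0$. By Theorem 1, only $\mathbf 0$ can be a global pessimistic solution. Since $\sup\phi_p=\mathrm{opt}$, it is one exactly if $\mathrm{opt}=0$. □

### 5.3 Independence systems that are not matroids

The *union* of independence systems $(E_0,\mathcal J)$ and $(E_1,\mathcal I)$ has ground set $E_0\cup E_1$ and the independent sets $J\cup I$ with $J\in\mathcal J$ and $I\in\mathcal I$. A union of matroids is a matroid, and a transversal matroid is a union of matroids of rank one.

The next theorem has the form of the maximality theorem of Gul and Stacchetti (1999), which concerns the existence of market equilibria. One arbitrary member outside a well-behaved class, combined with simple members of that class, destroys its good properties.

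**Theorem 7** *Fix any independence system $\mathcal N=(E_0,\mathcal J)$ that is not a matroid. Consider the instances with $w^L\ge\mathbf 0$ in which the follower chooses from the union of $\mathcal N$ and a transversal matroid given by a bipartite graph.*

1. *The follower's problem can be solved, and $\phi_o(x)$ computed, in polynomial time.*
2. *It is coNP-hard to decide whether a given point is a local optimistic solution.*
3. *It is NP-hard to decide whether $\mathrm{opt}>0$. Hence no polynomial algorithm has a finite ratio unless P = NP.*

*Proof* For the first statement, enumerate the constantly many sets $J\in\mathcal J$. For each of them run the Greedy Algorithm on the matroid elements outside $J$, breaking ties by $w^L$.

We prove the other two statements with one construction.

*The instance.* As $\mathcal N$ is not a matroid, augmentation fails for two sets $I_1,I_2\in\mathcal J$ with $|I_1\setminus I_2|=1$ and $|I_2\setminus I_1|=2$ (Schrijver 2003, Theorem 39.1). So there are a set $K$ and distinct elements $e_0,e_1,e_2\notin K$ with

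$$K+e_0+e_1\in\mathcal J,\quad K+e_2\in\mathcal J,\quad K+e_2+e_0\notin\mathcal J,\quad K+e_2+e_1\notin\mathcal J .$$

Take a matroid $\mathcal M$ and a number $\lambda$ from Lemma 6. Identify the marked element of $\mathcal M$ with $e_0$, and let the set $E'$ of its other elements be disjoint from $E_0$.

Let $w^F$ be $10$ on each element of $K$, $3$ on $e_0$ and $e_2$, and $1$ on $e_1$ and on each element of $E'$. The remaining elements of $E_0$ receive positive weights with sum at most $1/4$. Define

$$\omega_1=\max\{w^F(J-e_0):K+e_0+e_1\subseteq J\in\mathcal J\},$$

$$\omega_2=\max\{w^F(J):K+e_2\subseteq J\in\mathcal J\}.$$

Then $\omega_1-w^F(K)\in[1,\frac54]$ and $\omega_2-w^F(K)\in[3,\frac{13}4]$. Hence $\Delta=\omega_2-\omega_1-1$ lies in $[\frac34,\frac54]$. Let $c$ be $\lambda$ on $E_0$ and $1$ on $E'$. Let $w^L$ be $\lambda\Delta$ on $e_1$ and $0$ elsewhere.

*The response of the follower.* Let $x\ge\mathbf 0$. For the moment we ignore its entries on $E_0$, that is, we use the weights $w^F$ on $E_0$ and $w^F+x$ on $E'$. Let $\alpha$ be the maximum weight of an independent set of $\mathcal M$. Let $\alpha'$ be $3$ plus the maximum weight of an independent set of $\mathcal M$ that avoids $e_0$. Put

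$$\beta=\max_{C}\ \min_{e\in C-e_0}(1+x_e),$$

where $C$ ranges over the circuits of $\mathcal M$ through $e_0$.

When the Greedy Algorithm runs on $E'$, it first spans $e_0$ at weight $\beta$. Admitting $e_0$ therefore raises the maximum weight by $\max\{0,3-\beta\}$. Moreover, each set $C-e_0$ has at least $\rho$ elements. Thus

$$\alpha'-\alpha=\min\{3,\beta\},\qquad 1\le\beta\le1+x(E')/\rho . \tag{6}$$

For fixed $J\in\mathcal J$, the best set $J\cup I$ with $I$ independent in $\mathcal M$ has weight $w^F(J-e_0)+\alpha'$ if $e_0\in J$, and $w^F(J)+\alpha$ otherwise. So the sets $J\supseteq K+e_0+e_1$ give the maximum $\omega_1+\alpha'$. The sets $J\supseteq K+e_2$ avoid $e_0$ and $e_1$ and give the maximum $\omega_2+\alpha$.

Every other $J$ gives less than $\omega_1+\alpha'$. Indeed, if $K\not\subseteq J$, or if $J$ avoids both $e_1$ and $e_2$, then $w^F(J-e_0)<\omega_1$. In the remaining case $J$ contains $K+e_1$ and avoids $e_0$ and $e_2$. Then $w^F(J)\le\omega_1+\frac14$, while $\alpha\le\alpha'-1$.

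Now we restore the entries of $x$ on $E_0$. A feasible set that contains $e_1$ has weight at most $\omega_1+\alpha'+x(E_0)$, and some feasible set has weight at least $\omega_2+\alpha$. With (6), the comparison above gives two implications.

- (a) If some member of $\Psi(x)$ contains $e_1$, then $x(E_0)+x(E')/\rho\ge\Delta$.
- (b) If $x$ vanishes on $E_0-e_1$ and $x_{e_1}+\min\{3,\beta\}\ge1+\Delta$, then some member of $\Psi(x)$ contains $e_1$.

*The decision of the leader.* Let $C$ be a shortest circuit through $e_0$. For $0\le\delta\le1$, let $x^\delta$ be $(1-\delta)\Delta$ on $e_1$, $\delta\Delta$ on each element of $C-e_0$, and $0$ elsewhere. The point $x^0$ does not depend on $C$, and it is the point that we submit to the optimality test. Each $x^\delta$ satisfies the hypothesis of (b), so

$$\phi_o(x^\delta)=\lambda\Delta-\lambda(1-\delta)\Delta-\rho\delta\Delta=\delta\Delta(\lambda-\rho).$$

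If $\rho<\lambda$, then $x^0$ is not a local optimistic solution, and $\mathrm{opt}>0$.

Let $\rho\ge\lambda$. Whenever some member of $\Psi(x)$ contains $e_1$, statement (a) gives

$$c^\top x=\lambda x(E_0)+x(E')\ge\lambda\big(x(E_0)+x(E')/\rho\big)\ge\lambda\Delta .$$

For all other $x$ we have $\phi_o(x)=-c^\top x$. Thus $\phi_o(x)\le0=\phi_o(x^0)$ for every $x\ge\mathbf 0$. So $x^0$ is even a global optimistic solution, and $\mathrm{opt}=0$. Both statements now follow from Lemma 6. □

**Corollary 2** *Let $\mathcal K$ be a class of independence systems that is closed under isomorphism and union and contains all matroids of rank one. For the bilevel problem over $\mathcal K$ with $w^L\ge\mathbf 0$, one of the following cases holds.*

1. *All members of $\mathcal K$ are matroids. Then, given an independence oracle, local optimistic solutions can be recognized and the ratio $H_r$ attained in polynomial time. Attaining the ratio $(1-\varepsilon)\ln n$ is NP-hard for every $0<\varepsilon<1$.*
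2. *Some member of $\mathcal K$ is not a matroid. Then recognizing local optimistic solutions is coNP-hard, and attaining any finite ratio is NP-hard, even on explicit instances whose lower level is polynomially solvable.*

*Proof* The class contains all transversal matroids of positive rank. The first case follows from Theorems 1, 2 and 4, and the second from Theorem 7. □

## 6 Conclusions

We have determined the approximation threshold of the bilevel matroid problem with nonnegative weights of the leader. Uniform margins attain the ratio $H_r$. The leading constant cannot be improved for transversal matroids unless P = NP, and with polynomially many oracle calls only an additive constant can be gained. The threshold $\ln n$ also holds for Stackelberg matroid pricing.

Among the classes of independence systems that are closed under union and contain the matroids of rank one, the matroids form the largest class that admits a polynomial test for local optimistic solutions or any polynomial-time approximation guarantee, again unless P = NP. Our constructions use matroids that are not graphic, so they give no new lower bound for spanning trees.

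## References

Babaioff M, Nisan N, Paes Leme R (2014) Price competition in online combinatorial markets. In: Proceedings of the 23rd international conference on World Wide Web. arXiv:1401.1559

Balcan MF, Blum A, Mansour Y (2008) Item pricing for revenue maximization. In: Proceedings of the 9th ACM conference on electronic commerce, pp 50–59

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: a tight analysis of revenue-ordered assortments. Algorithmica 82:681–720

Böhnlein T, Schaudt O (2020) On the complexity of Stackelberg matroid pricing problems. In: Combinatorial algorithms (IWOCA 2020). Springer, Cham, pp 83–96

Briest P, Hoefer M, Krysta P (2012) Stackelberg network pricing games. Algorithmica 62:733–753

Cardinal J, Demaine ED, Fiorini S, Joret G, Langerman S, Newman I, Weimann O (2011) The Stackelberg minimum spanning tree game. Algorithmica 59:129–144

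Dempe S (2002) Foundations of bilevel programming. Kluwer Academic, Dordrecht

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. In: Proceedings of the 46th ACM symposium on theory of computing, pp 624–633. Numbering as in arXiv:1305.1979

Fanghänel D (2011) Optimality conditions for a bilevel matroid problem. J Comb Optim 22:594–608

Fanghänel D, Dempe S (2009) Bilevel programming with discrete lower level problems. Optimization 58:1029–1047

Gul F, Stacchetti E (1999) Walrasian equilibrium with gross substitutes. J Econ Theory 87:95–124

Jensen PM, Korte B (1982) Complexity of matroid property algorithms. SIAM J Comput 11:184–190

Ley E, Merkert M (2024) Solution methods for partial inverse combinatorial optimization problems in which weights can only be increased. Preprint, Optimization Online

McCormick ST (1983) A combinatorial approach to some sparse matrix problems. Dissertation, Stanford University

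Moshkovitz D, Raz R (2010) Two-query PCP with subconstant error. J ACM 57(5), Article 29

Schrijver A (2003) Combinatorial optimization: polyhedra and efficiency. Springer, Berlin

Zhang Z, Li S, Lai HJ, Du DZ (2016) Algorithms for the partial inverse matroid problem in which weights can only be increased. J Glob Optim 65:801–811
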